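# System-independent planning horizons for model predictive safety certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter accepts the input of a learning controller if it can plan a safe continuation. Such filters are expected to work with short horizons, but known sufficient horizons depend on the system and are unbounded even in dimension one. This paper considers a linear nominal model with $n$ states, compact convex constraints, and a margin of $\varepsilon$ times the range of each constraint. We prove that two infinite safe trajectories that separated $t$ steps ago can be merged within $Ht$ steps, up to the margin. The ratio $H$ depends only on $n$ and $\varepsilon$, and $\ln H=O((n\ln n)^{1/3})$ for fixed $\varepsilon$. Given one initial trajectory that respects the margin, we obtain a filter that plans $O(H^2\log k)$ stages per sampling period at time $k$. It modifies inputs no more than a filter that knows the maximal controlled invariant set of the constraints reduced by the margin. With a given probabilistic tube, it satisfies chance constraints at all times. Conversely, one safe input applied at rest can take $\exp(\Omega((n/\ln n)^{1/4}))$ steps to undo. Under the randomized exponential time hypothesis and for a small fixed margin, every filter with the same nominal guarantees needs worst-case time $\exp(n^{1/4}/\mathrm{polylog}\,n)$.

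## I. Introduction

Reinforcement learning algorithms generally do not respect state and input constraints while they explore. A safety filter addresses this by checking every proposed input and replacing it when necessary. For a known deterministic model, the least restrictive filter keeps the state in the maximal controlled invariant set. Since this set is rarely computable, predictive filters instead search online for a backup trajectory into a smaller terminal set.

Wabersich, Hewing, Carron and Zeilinger [1] developed this approach for chance constraints and unbounded noise under the name probabilistic model predictive safety certification (PMPSC). They motivate it by the observation that safety often needs a much shorter horizon than performance. Their design starts from the terminal set $\{0\}$ and enlarges it with previously computed plans. They prove safety, but leave open how much planning is needed before the filter stops rejecting safe inputs.

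A fixed horizon with the terminal set $\{0\}$ cannot work for all systems. For $z(k+1)=z(k)+v(k)$ with $|z|\le1$ and $|v|\le\Delta$, returning from $z=1/2$ takes $1/(2\Delta)$ steps. However, reaching that state takes equally long, so the filter has time to prepare. This matters in PMPSC because its nominal state is never reset to the measurement and moves only through inputs that the filter has chosen. We ask whether the time needed to undo a safe motion is always bounded by a multiple of the time spent on it, and whether a filter can exploit this.

*Contributions:* For linear nominal models with compact convex constraints, we prove three results.

1. Infinite safe trajectories can be merged, up to a margin $\varepsilon$, in a time proportional to the duration of their separation (Theorem IV.4). The ratio depends only on $n$ and $\varepsilon$ and is subexponential in $n$. No controllability, stability or conditioning assumption is needed.
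2. Given an initial plan that respects the margin, recycling plans at geometrically spaced rates gives a filter that is least restrictive up to the margin (Theorem V.1). Its number of planned stages per period is independent of the system and logarithmic in the elapsed time.
3. A stretched exponential dependence on $n$ is necessary. This is unconditional for filters that grow their terminal set from $\{0\}$ by recycling plans (Theorem VI.2). For a small fixed margin, it holds for the running time of arbitrary filters under a standard complexity hypothesis (Theorem VI.3).

The exponents $1/3$ and $1/4$ in the upper and lower bounds do not match. The constants are large, so the results describe scaling and are not tuning rules. The probabilistic tube is taken as given, and its own conservatism is not addressed.

## II. Related Work

Model predictive safety certification was introduced in [2] and extended to chance constraints in [1]; see [3] for a recent overview. Recent studies of restrictiveness compare backup-based filters with one another [4], or bound the probability that a sampler would have found a safe plan [5].

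The closest results concern finite-horizon approximations of maximal invariant sets. These include convergent backward iterations [6], a priori bounds on the number of iterations [7], sufficient horizons for predictive control without terminal constraints [8], and implicit sets built from eventually periodic inputs [9]. The required horizons depend on the system, as the integrator above shows they must when all initial states are considered. Terminal sets built from earlier solutions appear in [1], [2], [10], [11]. To our knowledge, no earlier method has a guarantee of near-maximality with a planning effort independent of the system matrices and subexponential in $n$.

Several ideas below come from other areas. Merging trajectories is Willems' definition of controllability [12], of which we prove a uniform version under constraints. Our rank estimate is related to Alon's bound for perturbed identity matrices [13], although here only one triangle of the matrix is small. The multi-rate schedule follows the logarithmic method for dynamic data structures [14]. The lower bounds use random power sums [15] and the known idea of encoding satisfiability in periodic modes [16].

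## III. Preliminaries and Problem Statement

### A. Notation

The Minkowski sum, Pontryagin difference and convex hull are denoted by $\oplus$, $\ominus$ and $\mathrm{co}$. Time intervals consist of integers. The imaginary unit is $\mathrm i$, and $c,C>0$ are absolute constants that may change between occurrences.

### B. Problem statement

As in [1], the plant is $x(k+1)=Ax(k)+Bu(k)+w(k)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, where $w$ collects noise and model error. For compact polytopes $\mathcal X,\mathcal U$, we require
$$\Pr(x(k)\in\mathcal X)\ge p_x,\qquad \Pr(u(k)\in\mathcal U)\ge p_u\qquad\forall k\ge0. \tag{1}$$
The filter simulates a nominal system from $z(0)=x(0)$ and applies a tube controller:
$$z(k+1)=Az(k)+Bv(k),\qquad u(k)=v(k)+K(x(k)-z(k)). \tag{2}$$

**Assumption III.1 (Probabilistic tube).** There are sets $\mathcal R_x,\mathcal R_u$ such that, for every causal choice of $v$ and every $k$, the error $x(k)-z(k)$ lies in them with probabilities at least $p_x$ and $p_u$, respectively.

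Under this assumption, (1) holds whenever $(z(k),v(k))$ always belongs to
$$\mathcal Y=(\mathcal X\ominus\mathcal R_x)\times(\mathcal U\ominus K\mathcal R_u).$$
We only use that $\mathcal Y$ is nonempty, compact and convex. Define
$$\mathcal D=\mathcal Y\oplus(-\mathcal Y),\qquad \mathcal Y_\varepsilon=\mathcal Y\ominus\varepsilon\mathcal D.$$
For a polytope, $\mathcal Y_\varepsilon$ moves each facet inward by $\varepsilon$ times the width of $\mathcal Y$ in that direction. If $\mathcal Y=-\mathcal Y$ and $\varepsilon\le1/2$, then $\mathcal Y_\varepsilon=(1-2\varepsilon)\mathcal Y$.

A *trajectory* is a sequence $y_k=(z_k,v_k)$ with $z_{k+1}=Az_k+Bv_k$. A pair $(z,v)$ is *viable* in a set if it starts an infinite trajectory in that set. A learning input $u_{\mathcal L}(k)$ corresponds to the nominal input $v_{\mathcal L}(k)=u_{\mathcal L}(k)-K(x(k)-z(k))$.

**Definition III.2.** A filter is *safe* if $(z(k),v(k))\in\mathcal Y$ for all learning inputs and all $k$. It is *$\varepsilon$-maximal* if, for all learning inputs and all $k$,
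$$\|v(k)-v_{\mathcal L}(k)\|\le\|v-v_{\mathcal L}(k)\|$$
for every $v$ such that $(z(k),v)$ is viable in $\mathcal Y_\varepsilon$.

At the same nominal state, an $\varepsilon$-maximal filter therefore modifies the input no more than PMPSC with constraints $\mathcal Y_\varepsilon$, for any horizon and any invariant terminal set.

**Assumption III.3 (Initial plan).** An infinite trajectory $y^{\rm init}$ in $\mathcal Y_\varepsilon$ starting from $z(0)$ is known.

If $z(0)=0$ and $0\in\mathcal Y_\varepsilon$, the zero trajectory suffices. The goal is a safe, $\varepsilon$-maximal filter that uses no other precomputed information.

## IV. Merging of Nominal Trajectories

For $\varepsilon>0$, set
$$R_\varepsilon=n\big\lceil8\log_2(3n\max\{1,1/\varepsilon\})\big\rceil,$$
$$H_1=30n^4(2+\varepsilon R_\varepsilon)\,e^{7(R_\varepsilon/\varepsilon^2)^{1/3}},\qquad H_2=60n^4(31n^4/\varepsilon^2)^{8n}.$$
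Let $H=\lceil\min\{H_1,H_2\}\rceil$ if $\varepsilon\le1$, and $H=\lceil H_1\rceil$ otherwise. For $\varepsilon\le1$,
$$\ln H\le C\min\left\{\Big(\frac{n\ln(3n/\varepsilon)}{\varepsilon^2}\Big)^{1/3},\ n\ln(3n/\varepsilon)\right\}. \tag{3}$$

If merging fails, a separating hyperplane produces an array of rank at most $n$ that is almost constant along its diagonals. We first show that such an array cannot have many rows.

### A. Low-rank obstructions

**Definition IV.1.** Let $1\le t<N$. A bounded real array $F(k,l)$, with $t\le k\le N$ and $l\in\mathbb Z$, is an *obstruction* if it has rank at most $n$ and

- $F(k,l)=0$ for $l\le0$;
- $|F(k+1,l+1)-F(k,l)|\le\mu_k$ for all $l$, where $\sum_{k=t}^{N-1}\mu_k\le1$;
- $F(k,k)\ge\varepsilon$ for all $k$.

The definition gives no quantitative bound above the main diagonal. The rank supplies one.

**Lemma IV.2.** If $F$ is an obstruction and $N_1$ is an integer with $t\le N_1\le N/(15n^4)$, then $|F(k,l)|\le15n^3$ for all $k$ and all $l\le N_1$.

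*Proof.* Put $f(j)=F(t,t+j)$. This sequence is bounded, vanishes for $j\le-t$, and satisfies
$$|F(k,l)-f(l-k)|\le1. \tag{4}$$
Let $Q=7n^3$ and $s=2QN_1$, so that $t+ns\le N$.

We begin with a crude bound. The rows $t,t+s,\dots,t+ns$ satisfy a linear relation with coefficients $\gamma_0,\dots,\gamma_n$, normalized by $\sum_a|\gamma_a|=1$. Let $S$ be the delay by $s$ steps and $\gamma(S)=\sum_a\gamma_aS^a$. By (4), $|\gamma(S)f|\le1$ everywhere.

Divide $[1/2,1]$ into $n+1$ equal intervals. One of them contains no modulus of a root of $\gamma$ in its interior. Its midpoint $\rho$ satisfies $|\rho-|\alpha||\ge1/(8n)$ for every root $\alpha$, and hence
$$|\rho-|\alpha||\ge(1+|\alpha|)/(17n).$$
In the norm $\|g\|_\rho=\sup_j|g(j)|\rho^{j/s}$, we have $\|Sg\|_\rho=\rho\|g\|_\rho$. Thus $\|(S-\alpha)g\|_\rho\ge|\rho-|\alpha||\,\|g\|_\rho$ whenever $\|g\|_\rho$ is finite, as it is for $f$. Write $\gamma(S)=\gamma_*\prod_\alpha(S-\alpha)$ and note that $1\le|\gamma_*|\prod_\alpha(1+|\alpha|)$. Then
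$$(17n)^{-n}\|f\|_\rho\le\|\gamma(S)f\|_\rho\le\rho^{-t/s}\le2.$$
Consequently $|f(j)|\le\Gamma:=4(17n)^n\le2^{7n^2}$ for $j\le s$.

To improve this, fix $j\le N_1$ and consider the $Q\times Q$ matrix
$$T_{aa'}=f(j+2N_1(a'-a)),\qquad 0\le a,a'<Q.$$
It is upper triangular, has diagonal $f(j)$, and has entries bounded by $\Gamma$. By (4), it differs entrywise by at most one from $F(t+2N_1a,\ t+j+2N_1a')$, which has rank at most $n$. Hence all its singular values are at most $Q\Gamma$, and all but $n$ are at most $Q$. Therefore
$$|f(j)|=|\det T|^{1/Q}\le Q\,\Gamma^{n/Q}\le14n^3.$$
The claim follows from (4). ∎

**Lemma IV.3.** No obstruction exists with $N\ge Ht$.

*Proof.* Suppose that $F$ is one. We will choose an integer $R\ge2n$ and $h>0$ such that
$$N\ge30n^4(1+1/h)e^{4Rh}\,t. \tag{5}$$
Set $N_0=(1+1/h)t$, $N_1=\lceil e^{4Rh}N_0\rceil$ and $\beta=1/(2Rh)$. By (5), Lemma IV.2 applies with this $N_1$.

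We first select $R$ times that are preceded by little variation. Define
$$g(k)=\beta\ln k-\sum_{i=t}^{k-1}\mu_i.$$
Then $g(k)\le\beta\ln N_0$ for $k\le N_0$, while $g(N_1)\ge\beta\ln N_0+1$. For $a=1,\dots,R$, let $k_a$ be the first time at which $g\ge\beta\ln N_0+a/R$. We have $N_0<k_a\le N_1$, and the overshoot is at most $\beta/(k_a-1)\le1/(2R)$. For $a>a'$, this gives
$$\beta\ln(k_a/k_{a'})\ge g(k_a)-g(k_{a'})\ge(a-a')/(2R).$$
Thus $k_{a'}/k_a\le e^{-(a-a')h}$. In particular, $k_a-k_{a'}\ge N_0(1-e^{-h})\ge t$.

Follow the diagonal from $(k_a,k_{a'})$ back to $(k_a-k_{a'},0)$, where $F$ vanishes. Since $g(k_a)$ exceeds all earlier values of $g$,
$$|F(k_a,k_{a'})|\le\sum_{i=k_a-k_{a'}}^{k_a-1}\mu_i\le\beta\ln\frac{k_a}{k_a-k_{a'}}\le-\beta\ln\big(1-e^{-(a-a')h}\big).$$

Now write the matrix $(F(k_a,k_{a'}))_{a,a'}$ as $T+E$, with $T$ upper triangular and $E$ strictly lower triangular. Each row of $E$ has squared norm at most
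$$\Sigma=\beta^2\sum_{i\ge1}\ln^2(1-e^{-ih}).$$
Since $T+E$ has rank at most $n$, the Eckart–Young theorem shows that the squares of the $R-n$ smallest singular values of $T$ sum to at most $R\Sigma\le2(R-n)\Sigma$. The other singular values are at most $15n^3R$ by Lemma IV.2. The arithmetic–geometric mean inequality yields
$$\varepsilon^R\le\det T\le(15n^3R)^n(2\Sigma)^{(R-n)/2}. \tag{6}$$

If $N\ge H_1t$, take $R=R_\varepsilon$ and $h^3=5/(\varepsilon R)^2$. Then (5) holds, and
$$\Sigma\le\frac{\beta^2}{h}\int_0^\infty\ln^2(1-e^{-x})\,dx=\frac{2\zeta(3)}{4R^2h^3}\le\frac{\varepsilon^2}{8}.$$
With $x=R/n$, inequality (6) gives $2^x\le30n^4x/\varepsilon$. This contradicts $x\le2^{x/2}$ and $2^{x/2}\ge81n^4/\varepsilon$.

If $\varepsilon\le1$ and $N\ge H_2t$, take $R=2n$ and $h=\ln(31n^4/\varepsilon^2)$. Again (5) holds. From $\beta\le1/4$ and $-\ln(1-e^{-ih})\le2e^{-ih}$, we get $2\Sigma\le e^{-2h}$. Then (6) gives $\varepsilon^2\le30n^4e^{-h}<\varepsilon^2$, a contradiction. ∎

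### B. Merging theorem

**Theorem IV.4.** Let $A,B$ be arbitrary and let $\mathcal Y$ be compact and convex. Let $y,y'$ be infinite trajectories in $\mathcal Y$ with the same state at time zero. For every $\varepsilon>0$ and integer $t\ge1$, there is a trajectory $\tilde y$ with
$$\tilde y_k=y'_k\quad(k<t),\qquad \tilde y_k=y_k\quad(k\ge Ht),$$
$$\tilde y_k\in\mathrm{co}\{y_k,y'_k\}\oplus\varepsilon\mathcal D\quad(t\le k<Ht).$$

*Proof.* Let $N=Ht$. The difference $d=y'-y$ is a trajectory in $\mathcal D$ that starts at rest. Extend it by zero to negative times and denote its states by $\delta_l$. Let $d^{[j]}$ equal $d$ before time $j$ and zero from time $j$ on.

Consider the set $\mathcal C$ of sequences
$$\sum_{j=t}^N\alpha_jd^{[j]}+\varepsilon e,$$
where $\alpha$ is a probability vector, $e_k\in\mathcal D$ for $t\le k<N$, and $e_k=0$ otherwise. For a sequence with entries $(\xi_k,\nu_k)$, define its defect as
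$$\Phi=(A\xi_{k-1}+B\nu_{k-1}-\xi_k)_{k=t}^N.$$
An element of $\mathcal C$ with zero defect is a trajectory, and adding it to $y$ proves the claim.

Otherwise, the compact convex set $\Phi(\mathcal C)$ misses the origin. There is then $p=(p_t,\dots,p_N)$ whose inner product with every point of $\Phi(\mathcal C)$ is positive. We have $\langle p,\Phi(d^{[j]})\rangle=p_j^\top\delta_j$. Since $\mathcal D$ is symmetric, the minimum of $\langle p,\Phi(e)\rangle$ is $-\sum_k\mu_k$, where
$$\mu_k=\max_{(\xi,\nu)\in\mathcal D}\big|p_{k+1}^\top(A\xi+B\nu)-p_k^\top\xi\big|.$$
Hence $\min_jp_j^\top\delta_j>\varepsilon\sum_k\mu_k$. Scale $p$ so that the left side equals $\varepsilon$.

The array $F(k,l)=p_k^\top\delta_l$ is bounded, has rank at most $n$, and vanishes for $l\le0$. Its diagonal increments are bounded by $\mu_k$ because $d_l\in\mathcal D$ for every $l$. It is therefore an obstruction, contradicting Lemma IV.3. ∎

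**Corollary IV.5.** If $z(0)=0$ and $0\in\mathcal Y_\varepsilon$, then PMPSC with constraints $\mathcal Y$, terminal set $\{0\}$ and horizon $(k+1)H$ at time $k$ is safe and $\varepsilon$-maximal.

*Proof.* Appending zeros to the previous plan gives recursive feasibility. If $(z(k),v)$ is viable in $\mathcal Y_\varepsilon$, let $y'$ be the nominal past followed by such a continuation. Theorem IV.4 with $y=0$ and $t=k+1$ gives a feasible plan that starts with $v$. ∎

### C. Discussion: Role of the assumptions

The factor $t$ is necessary, as the integrator shows. So is the margin. For $z_{k+1}=2z_k+v_k$ with $|z|,|v|\le1$, the state $1$ is reached in one step and can be held forever, but can never be left safely.

The proof also needs the difference of the two trajectories to start at rest and obey the nominal dynamics. The initialization (2) from [1] guarantees this, whereas resetting $z(k)$ to a noisy measurement would not.

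## V. Multi-rate Construction of the Terminal Constraint

The horizon in Corollary IV.5 grows because every plan returns to a trajectory that was left at time zero. A more recent plan can be rejoined sooner. We therefore maintain a hierarchy in which short, recent plans end on longer, older ones.

### A. Planning problems

Fix an integer $b\ge3$. For a level $j\ge0$ and a time $s$ divisible by $b^j$, let
$$s^+=\max\big\{0,\ b^{j+1}(\lfloor s/b^{j+1}\rfloor-1)\big\}.$$
Problem $\mathcal P_j(s)$ asks for a trajectory $(y_i)_{i\ge s}$ such that
$$z_s=z(s),\qquad y_i\in\mathcal Y\quad\text{for } i\ge s, \tag{7a}$$
$$y_i\in\mathcal Y_\varepsilon\quad\text{for } s+3b^j\le i<s+3b^{j+1}, \tag{7b}$$
$$y_i=y_i^{\,j+1,s^+}\quad\text{for } i\ge s+3b^{j+2}. \tag{7c}$$
Constraint (7b) is omitted for $j=0$.

For $j\ge1$, set $y^{j,0}=y^{\rm init}$. For $s>0$, let $y^{j,s}$ be any solution of $\mathcal P_j(s)$, or $y^{\rm init}$ if there is none. Every stored plan lies in $\mathcal Y$, so (7) is a convex problem with $3b^{j+2}$ stages and a terminal equality constraint. Constraint (7b) reserves a window in which the level below can merge. This prevents the margins from accumulating across levels.

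### B. Overall procedure

At time $k$, the filter performs the following steps. Its active plan is initially $y^{\rm init}$.

*Step 1:* If $k>0$, start $\mathcal P_j(k)$ for each $j\ge1$ with $b^j\mid k$. The result is not needed before time $k+b^j$.

*Step 2:* Minimize $\|v_k-v_{\mathcal L}(k)\|$ over the solutions of $\mathcal P_0(k)$ and make a minimizer the active plan. If there is no solution, keep the active plan.

*Step 3:* Take $v(k)$ from the active plan and apply (2).

**Theorem V.1.** Let Assumption III.3 hold. For every $b\ge3$, the filter is safe, and it satisfies (1) under Assumption III.1. If $b\ge2H$, it is $\varepsilon$-maximal. When the stages of each problem are spread over the time available for its solution, the filter plans at most
$$3b^2(1+\log_b\max\{k,1\})$$
stages in period $k$.

*Proof.* The active plan is always an infinite trajectory in $\mathcal Y$ through the current nominal state. This proves safety and (1). Level $j$ plans $3b^{j+2}$ stages in $b^j$ periods, and a level $j\ge1$ first runs at time $b^j$. This gives the stage count.

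For maximality, fix $k$ and let $(z(k),v)$ be viable in $\mathcal Y_\varepsilon$. Let $y'$ be the nominal past followed by such a continuation. It lies in $\mathcal Y$ at all times and in $\mathcal Y_\varepsilon$ from time $k$ on.

Put $s_0=k$, and let $s_{j+1}$ be the time $s^+$ associated with $\mathcal P_j(s_j)$. Then $0\le s_j-s_{j+1}<2b^{j+1}$, and therefore $k\le s_j+3b^j$. We prove the following claim for $j\ge1$ by downward induction:

> The plan $y^{j,s_j}$ has state $z(s_j)$ at time $s_j$ and satisfies (7b) with $s=s_j$.

It holds whenever $s_j=0$, and hence for all large $j$.

Suppose that it holds for $j+1$, where $j\ge0$. Apply Theorem IV.4 to $y^{j+1,s_{j+1}}$ and $y'$, with time origin $s_{j+1}$ and
$$t=s_j-s_{j+1}+3b^{j+1}\le5b^{j+1}.$$
Since $Ht\le3b^{j+2}$, the transition takes place within
$$[\,s_j+3b^{j+1},\ s_{j+1}+3b^{j+2}).$$
On this interval, the stored plan lies in $\mathcal Y_\varepsilon$ by the induction hypothesis. So does $y'$, because the interval starts after $k$. The merged trajectory $\tilde y$ thus lies in $\mathcal Y_\varepsilon\oplus\varepsilon\mathcal D\subseteq\mathcal Y$ during the transition. It equals $y'$ before the transition and the stored plan after it.

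Consequently $\tilde y$ satisfies (7a) and (7c). It also satisfies (7b), since it equals $y'$ on that window and $k\le s_j+3b^j$. Problem $\mathcal P_j(s_j)$ was therefore feasible when it was posed, which proves the claim for $j\ge1$.

For $j=0$, the same construction gives a solution of $\mathcal P_0(k)$ with first input $v$. Step 2 selects an input at least as close to $v_{\mathcal L}(k)$. ∎

**Remark V.2 (Planning effort).** With $b=2H$, the problem in the feedback path has the fixed horizon $12H^2$, whatever the sampling time or conditioning of the system. Theorem V.1 counts stages of exactly solved convex problems rather than arithmetic operations. The length of the longest stored plan grows linearly with the elapsed time.

## VI. Example: A Safe Input That Is Slow to Undo

We construct a chain of blocks with approximate dead times that double along the chain. The constraints force each block to pass a pulse to the next one with little loss. Few states are needed because, up to a small uniform error, a pulse is a sum of few sinusoids.

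### A. Construction

Fix an integer $L\ge1$ and $0<\eta\le1/4$. Set
$$q=\lceil24\ln(4/\eta)\rceil,\quad k_i=2^iq,\quad P=2k_L,\quad r=\lceil2\eta^{-2}\ln(20P)\rceil.$$
Choose $\omega_1,\dots,\omega_r$ independently and uniformly from $\{2\pi j/P:0\le j<P\}$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the function $\varphi(j)=r^{-1}\sum_a\cos(\omega_aj)$ satisfies
$$|\varphi(j)|\le\eta\quad\text{whenever }P\nmid j. \tag{8}$$
Fix such frequencies. Note that $\varphi(j)=1$ if $P\mid j$.

Block $0$ is a shift register with real input $\nu_0$ and output $o_0(k)=\nu_0(k-k_0)$. Block $i\in\{1,\dots,L\}$ contains one chain of $q$ complex states for each frequency:
$$\xi_l(k+1)=e^{\mathrm i\omega_a}\big((1-\lambda_i)\xi_l(k)+\lambda_i\xi_{l-1}(k)\big),\qquad l=1,\dots,q.$$
Here $\xi_0=\nu_{i,a}$ is a complex input and $\lambda_i=2q/(3k_{i-1})$. The system is stable and has $n=q+2qrL$ real states.

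Let $G_i$ be the time of the $q$-th success in independent trials with success probability $\lambda_i$. Starting from rest,
$$\xi_q(k)=\sum_{j=1}^k e^{\mathrm i\omega_aj}\Pr(G_i=j)\,\nu_{i,a}(k-j). \tag{9}$$
The expected numbers of successes by times $k_{i-1}$ and $k_i$ are $2q/3$ and $4q/3$. Chernoff's bounds give
$$\max\{\Pr(G_i\le k_{i-1}),\ \Pr(G_i>k_i)\}\le e^{-q/24}\le\eta/4. \tag{10}$$

Let $o_i$ be the average of $\operatorname{Re}\xi_q$ over the chains of block $i$. Let $\hat o_i$ be the value that $o_i$ would take $k_{i-1}$ steps later under zero input. Both are linear functions of the state. Define $\mathcal Y^0$ by bounding every real state and input coordinate by one in absolute value and requiring
$$|o_{i-1}-\hat o_i|\le\eta,\qquad i=1,\dots,L. \tag{11}$$

**Lemma VI.1.** Consider trajectories that start at rest with $\nu_0(0)=1$.

(a) One of them stays in $\mathcal Y^0$ forever.

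(b) If one of them stays in $\kappa\mathcal Y^0$, then it satisfies $o_L(k_L)\ge1-2\kappa\eta L$.

*Proof.* For (a), let $\nu_0(k)$ be the indicator of $P\mid k$ and let $\nu_{i,a}(k)=e^{\mathrm i\omega_a(k-k_i)}$. All states have modulus at most one. By (9), for $i\ge1$,
$$o_i(k)=\varphi(k-k_i)\Pr(G_i\le k),$$
$$\hat o_i(k)=\varphi(k-k_{i-1})\Pr(k_{i-1}<G_i\le k+k_{i-1}).$$
Thus both terms in (11) are $\varphi(k-k_{i-1})$ times a number in $[0,1]$. This also holds for $o_0$. If $P\nmid k-k_{i-1}$, then (8) gives (11). Otherwise $k\ge k_{i-1}$, and both numbers lie in $[1-\eta/2,1]$ by (10).

For (b), all inputs have modulus at most $\sqrt2\kappa$. Equations (9) and (10) give $|o_i(k_i)-\hat o_i(k_{i-1})|\le\kappa\eta$. The scaled constraint (11) then gives
$$o_i(k_i)\ge o_{i-1}(k_{i-1})-2\kappa\eta.$$
Since $o_0(k_0)=1$, the claim follows. ∎

### B. Lower bound on planning

**Theorem VI.2.** Let $\kappa\ge1$ and let $L\ge\log_2(2\kappa)$ be an integer. There is a stable system with
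$$n\le C\kappa^2L^4\ln(2\kappa L)$$
states, a symmetric polytope $\mathcal Y^0$ with $O(n)$ facets, and a pair $(0,v)$ viable in $\mathcal Y^0$, such that no trajectory in $\kappa\mathcal Y^0$ starting with $(0,v)$ returns to rest within $2^L$ steps.

In particular, consider filters whose plans lie in $\mathcal Y$ and end in the convex hull of the origin and the states of earlier plans. For arbitrarily large $n$, there is a system on which such a filter, if $1/4$-maximal, must plan a total of $\exp(c(n/\ln n)^{1/4})$ stages before it accepts this first input.

*Proof.* Take $\eta=1/(4\kappa L)$. Then $q=O(\ln(2\kappa L))$ and $r=O(\kappa^2L^3)$, which gives the dimension bound. Lemma VI.1(a) gives viability. A trajectory that returns to rest by time $k_L\ge2^L$ could be continued by zero, contradicting Lemma VI.1(b).

For the second statement, take $\kappa=2$ and $\mathcal Y=2\mathcal Y^0$, so that $\mathcal Y_{1/4}=\mathcal Y^0$. The states that can be brought to rest within a given number of steps form a convex set. By induction over the plans, every stored state can be brought to rest within the total number of stages planned so far. A plan starting with $(0,v)$ therefore requires this total to exceed $2^L$. ∎

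The second statement covers offline planning, the terminal set enlargement of [1] started from $\{0\}$, and the filter of Section V with $y^{\rm init}=0$.

The theorem also determines, up to logarithms, the margin needed for a polynomial merging ratio. Theorem IV.4 gives $H=O(n^6)$ with $\varepsilon=O(\sqrt{n\ln n})$. Conversely, Theorem VI.2 with $\kappa=1+2\varepsilon$ and $L=O(\ln n)$ shows that any polynomial ratio requires $\varepsilon=\Omega(\sqrt n/\ln^{5/2}n)$.

### C. Lower bound for arbitrary filters

We use the randomized exponential time hypothesis in the following standard form [17]: no bounded-error algorithm decides satisfiability of 3-CNF formulas of size $M$ in time $2^{o(M)}$.

We also use the quasi-linear PCP theorem [18]. It maps such a formula, in polynomial time, to a 3-CNF formula with $J\le M\,\mathrm{polylog}\,M$ variables and $O(J)$ clauses. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least a fraction $\gamma$ of the new clauses, where $\gamma\in(0,1)$ is an absolute constant.

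**Theorem VI.3.** There are $\varepsilon_0,C>0$ with the following property. Under the randomized exponential time hypothesis, no bounded-error algorithm distinguishes

- $(0,v)$ is viable in $\mathcal Y_{\varepsilon_0}$, from
- $(0,v)$ is not viable in $\mathcal Y$,

in time $\exp(n^{1/4}/\ln^Cn)$ times a polynomial in the input size. This holds for stable rational systems and symmetric rational polytopes of description size polynomial in $n$. A safe, $\varepsilon_0$-maximal filter therefore cannot always decide on its first input within this time, including preprocessing.

*Proof.* Take the formula produced by the PCP theorem, with distinct variables in each clause. For $x\in[-1,1]^J$, the multilinear extension of its fraction of satisfied clauses is
$$V(x)=1-\operatorname*{avg}_{\text{clauses}}\ \prod_{l\in\text{clause}}\frac{1\pm x_l}{2}.$$
Fix a power of two $\Theta\ge4\pi/\gamma$ and put
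$$\psi(j)=V\big((\cos(2\pi j/\Theta^l))_{l=1}^J\big).$$
If the formula is unsatisfiable, then $0\le\psi\le1-\gamma$. If it is satisfiable, choose each base-$\Theta$ digit of $j<\Theta^J$ as $0$ or $\Theta/2$ according to a satisfying assignment. Each cosine is then within $2\pi/\Theta$ of the assigned sign, so $\psi(j)\ge1-\gamma/4$.

Expanding without collecting terms gives $\psi(j)=\sum_\alpha\psi_\alpha e^{\mathrm i\theta_\alpha j}$, with $O(J)$ terms and $\sum_\alpha|\psi_\alpha|=2$. Let $w_\alpha=|\psi_\alpha|/2$. The function $W(j)=\sum_\alpha w_\alpha e^{\mathrm i\theta_\alpha j}$ is half the same expression with all signs positive. It lies in $[0,1]$ and equals one when $\Theta^J\mid j$.

Fix a rational constant $\delta>0$ with $2\sqrt{5\delta}+3\delta\le\gamma/2$. Use the system of Section VI-A with the least $L$ satisfying $2^L\ge4\Theta^J/\delta$, and with $\eta=\delta/(6L)$. Then $\Theta^J\mid P$. For each pair $(a,\alpha)$, add a complex state and input:
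$$\chi_{a\alpha}(k+1)=e^{\mathrm i(\omega_a+\theta_\alpha)}\big((1-2^{-L})\chi_{a\alpha}(k)+2^{-L}\upsilon_{a\alpha}(k)\big).$$
Let $\mathcal Y^1$ consist of the constraints of $\mathcal Y^0$, the bounds $|\chi_{a\alpha}|,|\upsilon_{a\alpha}|\le1$, and
$$\Big|o_L-\frac1r\sum_{a,\alpha}w_\alpha\operatorname{Re}\chi_{a\alpha}\Big|\le\eta,\qquad \Big|\sum_\alpha\psi_\alpha\chi_{a\alpha}\Big|\le1-\gamma\quad\forall a. \tag{12}$$

Suppose first that the formula is unsatisfiable. Extend the trajectory of Lemma VI.1(a) by $\upsilon_{a\alpha}(k)=e^{\mathrm i(\omega_a+\theta_\alpha)(k-k_L)}$. Then $\chi_{a\alpha}(k)=E(k)\upsilon_{a\alpha}(k)$, where $E(k)=1-(1-2^{-L})^k$. The second constraint in (12) follows from $0\le\psi\le1-\gamma$. The expression in the first equals
$$\varphi(k-k_L)\big[\Pr(G_L\le k)-E(k)W(k-k_L)\big].$$
If $P\nmid k-k_L$, its modulus is at most $\eta$ by (8). Otherwise both terms in the bracket lie in $[1-\eta/4,1]$. The trajectory therefore stays in $\mathcal Y^1$. Let $v$ denote this first input, which is defined by the same expressions for every formula.

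Suppose next that the formula is satisfiable and that a trajectory starting with $(0,v)$ stays in $(1+\delta)\mathcal Y^1$. Lemma VI.1(b) and (12) give an index $a$ with
$$\sum_\alpha w_\alpha\operatorname{Re}\chi_{a\alpha}(k_L)\ge1-(1+\delta)(2L+1)\eta\ge1-\delta.$$
Since $|\chi_{a\alpha}|\le1+\delta$, it follows that $\sum_\alpha w_\alpha|\chi_{a\alpha}(k_L)-1|^2\le5\delta$. During the next $j<\Theta^J$ steps, each of these states departs from pure rotation by at most $4j2^{-L}\le\delta$. For the $j$ encoding a satisfying assignment, the Cauchy–Schwarz inequality gives
$$\Big|\sum_\alpha\psi_\alpha\chi_{a\alpha}(k_L+j)\Big|\ge\psi(j)-2\sqrt{5\delta}-2\delta>(1+\delta)(1-\gamma).$$
This contradicts the scaled constraint (12).

It remains to make the instance rational and polytopic. We have $L=O(J)$, $n=O(J^4\ln J)$ and $\sum_k\|A^k\|\le\mathrm{poly}(n)2^L$. Replace the discs by sufficiently fine symmetric rational polygons with a constant number of sides. Round the matrices, the constraint rows and $v$ to $O(L)$ bits. The rows $\hat o_i$ are computable to this precision by repeated squaring.

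Call the resulting polytope $\mathcal Y'$. For any input sequence with coordinates bounded by three, the bound on $\sum_k\|A^k\|$ shows that rounding changes the states by an arbitrarily small inverse polynomial in $n$, uniformly in time. With sufficient precision, $(0,v)$ is therefore viable in $(1+\delta/4)\mathcal Y'$ in the unsatisfiable case. In the satisfiable case, it is not viable in $\mathcal Y:=(1+\delta/2)\mathcal Y'$. For $\varepsilon_0=\delta/20$, we have $(1+\delta/4)\mathcal Y'\subseteq\mathcal Y_{\varepsilon_0}$.

The reduction takes polynomial time and succeeds whenever (8) holds. For sufficiently large $C$, the stated running time would decide satisfiability in time $2^{o(M)}$. Finally, a safe, $\varepsilon_0$-maximal filter must accept $v$ in the first case and modify it in the second. ∎

By Corollary IV.5, the same decision problem is solved by a linear program with $H$ stages. This takes time $\exp(O((n\ln n)^{1/3}))$ times a polynomial in the input size.

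## VII. Conclusion

For linear nominal models with compact convex constraints, the time needed to undo a safe motion is bounded, up to a margin, by a system-independent multiple of its duration. Given one initial plan that respects the margin, this yields a predictive filter that is least restrictive up to that margin, with a number of planned stages per period that grows only logarithmically in time. The worst-case dependence on the state dimension is stretched exponential. Its exponent lies between $1/4$ and $1/3$, and determining it remains open.

## References

[1] K. P. Wabersich, L. Hewing, A. Carron, and M. N. Zeilinger, "Probabilistic model predictive safety certification for learning-based control," *IEEE Trans. Autom. Control*, 2022. arXiv:1906.10417.

[2] K. P. Wabersich and M. N. Zeilinger, "Linear model predictive safety certification for learning-based control," *IEEE Conf. Decision and Control*, 2018.

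[3] A. P. Schoellig et al., "A decade of learning-based control: From theoretic foundations to practical deployment," arXiv:2610.29187, 2026.

[4] T. Kim, A. D. Menon, A. Trivedi, and D. Panagou, "Backup-based safety filters: A comparative review of backup CBF, model predictive shielding, and gatekeeper," arXiv:2604.02401, 2026.

[5] J. Park, H. Sung, and H. Ahn, "Sampling-based safety filter with probabilistic restrictiveness guarantee," arXiv:2604.22149, 2026.

[6] P.-O. Gutman and M. Cwikel, "An algorithm to find maximal state constraint sets for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, 1987.

[7] M. Schulze Darup and M. Cannon, "On the computation of λ-contractive sets for linear constrained systems," *IEEE Trans. Autom. Control*, 2017.

[8] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Systems & Control Letters*, 2014.

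[9] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: Implicit closed-form representations and applications," *IEEE Trans. Autom. Control*, 2024.

[10] F. D. Brunner, M. Lazar, and F. Allgöwer, "Stabilizing linear model predictive control: On the enlargement of the terminal set," *European Control Conf.*, 2013.

[11] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, 2018.

[12] J. C. Willems, "Paradigms and puzzles in the theory of dynamical systems," *IEEE Trans. Autom. Control*, 1991.

[13] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combinatorics, Probability and Computing*, 2009.

[14] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

[15] P. Erdős and A. Rényi, "A probabilistic approach to problems of Diophantine approximation," *Illinois J. Math.*, 1957.

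[16] V. D. Blondel and N. Portier, "The presence of a zero in an integer linear recurrent sequence is NP-hard to decide," *Linear Algebra Appl.*, 2002.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[18] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.
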